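# How Sparse Can Control Packets Be? An $s\log(N/s)$ Law for Packetized Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar-input LTI plant with $n$ unstable poles is controlled over a channel that drops packets independently with probability $p$. Each packet holds $N$ tentative inputs, at most $s$ of which are nonzero, and the actuator is a plain buffer. We show that one nonzero entry per packet gives mean-square stability whenever any controller can. A linear packet law, in contrast, needs a number of nonzero entries at least proportional to the topological entropy of the plant. We then determine the price of sparsity. For fixed $p$ and spectral radius, the shortest horizon that serves all plants makes $s\ln(eN/s)$ of exact order $n$, and we locate the asymptotic constant within a factor of two. The smallest worst-case overshoot is doubly exponential in $n/s$. The lower bounds hold for every causal controller.

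## 1. Introduction

Compressed sensing has a well-known scaling law: on the order of $s\ln(eN/s)$ linear measurements are necessary and sufficient for stable recovery of the vectors in $\mathbb R^N$ with $s$ nonzero entries [10].

Nagahara and Quevedo [1] brought sparsity to packetized predictive control (PPC). In PPC the controller sends $N$ tentative inputs at each instant, and a buffer at the actuator plays them out when later packets are lost. They used an $\ell^1/\ell^2$ cost, proved practical stability under bounded dropouts, and observed a trade-off between sparsity and performance in simulations. An $\ell^0$ formulation gives asymptotic stability [2], and disturbances are treated in [3]. These designs promote sparsity but do not guarantee a prescribed level of it. Remark 2 of [2] names the obstacle: it is difficult to find a bound on the number of nonzero entries under which stability can be guaranteed.

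This paper finds that bound and its cost. Let the plant have $n$ unstable poles and spectral radius $\rho>1$, and let $p$ be the dropout probability. No controller achieves mean-square stability unless $p\rho^2<1$. Under this condition we prove the following.

* One nonzero entry per packet suffices. The controller is a static state feedback and needs no acknowledgements.
* With $s\le n$ nonzero entries, the shortest horizon $N^*$ that serves all such plants satisfies $s\ln(eN^*/s)=\Theta(n)$. As $n/s\to\infty$,
$$\Big(\frac12-o(1)\Big)\,n\ln\frac{\ln p}{\ln (p\rho^2)}\ \le\ s\ln\frac{eN^*}{s}\ \le\ (1+o(1))\,n\ln\frac{\ln p}{\ln (p\rho^2)}.$$
* For real poles bounded away from one on the right, the smallest overshoot is doubly exponential in $n/s$, however long the horizon.

Several earlier results give context. For $N=1$ the exact stability limit is $pM^2<1$, where $M$ is the product of the moduli of the unstable poles [7]. Without a sparsity constraint, PPC under random dropouts is analyzed in [4], and [5] bounds the required horizon. The recent scheme in [6] shortens packets, but its actuator measures the state and can apply local feedback. Nonuniform sampling attains the spectral-radius limit in intermittent Kalman filtering [8], where the receiver processes all past data. A singly exponential lower bound on the dynamic range of unconstrained inputs appears in [9]. We know of no earlier necessary condition that relates sparsity, horizon and plant order.

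The proofs use four known devices: maximum-volume bases, as in [12]; switching by minimization of Lyapunov functions [13]; Laguerre's proof of Descartes' rule of signs [14]; and the idea of a null space property [11].

Section 2 describes the model and treats linear packets. Section 3 constructs the sparse packets, and Section 4 proves stability. Section 5 proves the lower bounds and the scaling law. Section 6 gives examples, and Section 7 concludes.

*Notation.* $\|U\|_0$ counts the nonzero entries of $U$, and $\rho(A)$ is the spectral radius of $A$. For a random variable $Y$, $\|Y\|_{L^2}=(\mathbb E Y^2)^{1/2}$. Time intervals consist of integers. Eigenvalues and zeros are counted with multiplicity.

## 2. Packetized Predictive Control with a Sparsity Budget

The plant is
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad k\ge0,$$
where $u(k)\in\mathbb R$, the pair $(A,B)$ is reachable, and $w$ is an unknown deterministic sequence with $\bar w=\sup_k\|w(k)\|_2<\infty$. We call an eigenvalue of modulus at least one *unstable*. The number of unstable eigenvalues is $n\ge1$, and $M$ is the product of their moduli.

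The dropout indicators $d(k)\in\{0,1\}$ are independent, with $\mathbb P(d(k)=1)=p\in(0,1)$. If $U(k)\in\mathbb R^N$ is the packet sent at time $k$, the buffer obeys
$$b(k)=d(k)\,S\,b(k-1)+(1-d(k))\,U(k),\qquad b(-1)=0,$$
where $S$ shifts the entries up and appends a zero. The input $u(k)$ is the first entry of $b(k)$.

For $1\le s\le N$, an *$(N,s)$-controller* is any rule, possibly randomized, that computes $U(k)$ from $x(0),\dots,x(k)$ and $d(0),\dots,d(k-1)$, subject to $\|U(k)\|_0\le s$. It is *static* if $U(k)=U(x(k))$. The loop is *mean-square stable* if there are $c$ and $\sigma>1$ such that
$$\mathbb E\|x(k)\|_2^2\le c\,\big(\sigma^{-k}\|x(0)\|_2^2+\bar w^2\big)\tag{1}$$
for all $k$, $x(0)$ and $w$. We measure performance by the *overshoot*
$$G=\sup_{k\ge0}\|u(k)\|_{L^2}\qquad\text{for } x(0)=B,\ w=0.$$
This is the peak effort needed to reject a unit impulse at the plant input. It does not depend on the state coordinates.

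With probability $p^k$ the first $k$ packets are all lost, so (1) requires $p\rho(A)^2<1$. For $1<\lambda<p^{-1/2}$ we put
$$q(\lambda)=\frac{\ln p}{\ln(p\lambda^2)}>1.$$

Quadratic PPC produces linear packet laws, so we begin with those. A linear map whose values are all $s$-sparse has rank at most $s$.

**Proposition 1 (Linear packets).** *If $U(x)=Fx$ gives mean-square stability and $\operatorname{rank}F\le s$, then $p^sM^2<1$, whatever the horizon.*

**Proof.** Let $w=0$. The loop is linear for each dropout sequence, so $\sum_k\mathbb E\|x(k)\|_2^2=x(0)^\top Px(0)$ for some $P>0$. If $d(0)=1$, the buffer stays empty. Hence $P>pA^\top PA$. If $Fx(0)=0$, it stays empty for both values of $d(0)$. Hence
$$x^\top Px=\|x\|_2^2+x^\top A^\top PAx\qquad\text{for } x\in\ker F.$$
In the inner product given by $P$, all singular values of $A$ are therefore below $p^{-1/2}$, and by the min-max principle all but at most $s$ are below one. By Weyl's inequality [15], the product of the $n$ largest eigenvalue moduli is at most the product of the $n$ largest singular values. Thus $M<p^{-s/2}$. $\square$

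## 3. Design of $s$-Sparse Packets

A deadbeat input needs $n$ impulses, but they need not be consecutive, and a packet need only carry those that come next. An impulse preceded by a gap of $\ell$ steps can be repeated in $\ell$ packets and is then missed with probability $p^\ell$. A miss at time $t$ costs roughly $\rho^{2t}$ in mean square. This suggests groups of $s$ impulses separated by geometrically growing gaps, with a restart after each miss.

In Sections 3 and 4 we fix $\rho>1$ with $p\rho^2<1$ and a number $q>q(\rho)$. We define $\gamma$ by
$$p\gamma^2=p^{1/q},\qquad\text{so that}\qquad \rho<\gamma<p^{-1/2}.$$
The letter $C$ denotes constants that depend only on $p,\rho,q$. Let $1\le s\le n$. For now, assume that $A$ is $n\times n$ with eigenvalues $1\le|\lambda_i|\le\rho$. Stable modes are restored in the proof of Theorem 1. Define
$$\|x\|_*=\inf\Big\{\sum_{t\ge0}|\alpha_t|\gamma^t:\ x=\sum_{t\ge0}\alpha_tA^tB\ \text{ (a finite sum)}\Big\}.$$

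**Lemma 1 (Adapted norm).** *The function $\|\cdot\|_*$ is a norm with $\|Ax\|_*\le\gamma\|x\|_*$ and $\|B\|_*\le1$. There is $K\le C^n$ such that the coordinates of any $x$ in the basis $B,AB,\dots,A^{n-1}B$ have $\ell^1$ norm at most $K\|x\|_*$.*

**Proof.** Clearly $\|\cdot\|_*$ is a seminorm satisfying the first two inequalities. Newton interpolation and the Cayley–Hamilton theorem give
$$A^t=\sum_{i=0}^{n-1}\left(\frac1{2\pi\mathrm i}\oint_{|z|=\gamma}\frac{z^t\,dz}{\prod_{j\le i+1}(z-\lambda_j)}\right)\prod_{j\le i}(A-\lambda_jI).$$
So the coordinates of $A^tB$ have $\ell^1$ norm at most $K\gamma^t$, where $K=\gamma\sum_{i<n}(1+\rho)^i(\gamma-\rho)^{-i-1}$. This proves the last claim, which also shows that $\|\cdot\|_*$ is a norm. $\square$

Put $H=1+nK\gamma^n\le C^n$ and $J=\lceil n/s\rceil$.

**Lemma 2 (Deadbeat control in stages).** *Let $0=e_0<e_1<\dots<e_J=T$ be integers with $e_j-e_{j-1}\ge n$. There are row vectors $F_0,\dots,F_{T-1}$ such that the matrices given by $\Phi_0=I$ and $\Phi_{t+1}=A\Phi_t+BF_t$ have the following properties.*

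1. *$\Phi_T=0$.*
2. *In stage $j$, that is, for $e_{j-1}\le t<e_j$, at most $s$ of the $F_t$ are nonzero, and these have $t\ge e_j-n$.*
3. *$\|\Phi_t\xi\|_*\le H^j\gamma^{e_j}\|\xi\|_*$ for all $\xi$ and $t\le e_j$.*

**Proof.** We define subspaces backwards, starting from $\mathcal E_J=\{0\}$. Given $\mathcal E_j$, choose among the classes of $B,\dots,A^{n-1}B$ a basis of $\mathbb R^n/\mathcal E_j$ whose determinant has maximal modulus. By Cramer's rule, each of these $n$ classes has coordinates of modulus at most one in that basis. Let $\mathcal S_j$ index any $s$ members of the basis, or all of them if there are fewer than $s$. Put
$$\mathcal E_{j-1}=A^{-(e_j-e_{j-1})}\big(\mathcal E_j+\operatorname{span}\{A^iB:i\in\mathcal S_j\}\big).$$
Then $\dim\mathcal E_j=\min\{n,s(J-j)\}$, so $\mathcal E_0=\mathbb R^n$.

Now run the undisturbed plant forwards from $x(0)=\xi$. Suppose that $x(e_{j-1})\in\mathcal E_{j-1}$, and let $y=A^{e_j-e_{j-1}}x(e_{j-1})$. Then $y\equiv\sum_{i\in\mathcal S_j}\alpha_iA^iB$ modulo $\mathcal E_j$. The $\alpha_i$ are coordinates of the class of $y$ in the chosen basis. They are therefore linear in $y$, and $|\alpha_i|\le K\|y\|_*$ by Lemma 1.

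Set $u(e_j-1-i)=-\alpha_i$ for $i\in\mathcal S_j$, and $u=0$ elsewhere in stage $j$. Then $x(e_j)\in\mathcal E_j$, and
$$\|x(t)\|_*\le(1+nK\gamma^n)\,\gamma^{e_j-e_{j-1}}\|x(e_{j-1})\|_*,\qquad e_{j-1}\le t\le e_j.$$
The inputs are linear in $\xi$, which defines the $F_t$. Induction on $j$ gives all three claims. $\square$

Choose $D=D(p,\rho,q)>0$ so that $H^2p^{Dn}\le(1-p\gamma^2)/3$, and use the schedule
$$e_1=n,\qquad e_{j+1}=n+\lceil q(e_j+Dnj)\rceil.\tag{2}$$
Dividing $e_{j+1}\le qe_j+(qDj+2)n$ by $q^{j+1}$ and summing over $j$ gives
$$nJ\le T\le Cnq^{n/s}.\tag{3}$$

We call $\theta\in\{0,\dots,T-1\}$ a *phase*. For $\theta$ in stage $j<J$, put
$$\varphi_\theta=\sum_{t>e_{j+1}-n}(1-p)p^{t-\theta-1}H^{2j}\gamma^{2t},$$
and put $\varphi_\theta=0$ in stage $J$. This quantity will bound the expected cost of missing the next stage. Since $\sum_{\theta<e_j}(1-p)p^{t-\theta-1}\le p^{t-e_j}$, the schedule (2) yields
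$$\sum_{\theta\text{ in stage }j}\varphi_\theta\le\frac{H^{2j}\,p^{(e_{j+1}-n)/q-e_j}}{1-p\gamma^2}\le\frac{(H^2p^{Dn})^j}{1-p\gamma^2}\le3^{-j}.$$
Hence $\sum_\theta\varphi_\theta\le1/2$.

Let $\tau$ be the time between two receptions, so that $\mathbb P(\tau=i)=(1-p)p^{i-1}$ for $i\ge1$, and let $\Gamma=\|\gamma^\tau\|_{L^2}<\infty$. For $0\le\theta\le T$ define
$$a_\theta=\Big(2-\frac\theta T+4\sum_{\theta'=\theta}^{T-1}\varphi_{\theta'}\Big)^{1/2},\qquad \Gamma_\theta=2(2\Gamma)^{T-\theta}.$$
Both sequences decrease, with $1\le a_\theta\le2\le\Gamma_\theta$.

At state $x$ the controller solves
$$V(x)=\min_{0\le\theta<T}\ \min_{\xi\in\mathbb R^n}\ \big\{a_\theta\|\xi\|_*+\Gamma_\theta\|x-\Phi_\theta\xi\|_*\big\},\tag{4}$$
which is a convex problem for each $\theta$. Fix a minimizer $(\theta,\xi)$ for each $x$, and let $j$ be the stage of $\theta$. For $N\ge T$, the packet $U(x)=[u_0(x),\dots,u_{N-1}(x)]^\top$ is
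$$u_l(x)=\begin{cases}F_{\theta+l}\,\xi,&\theta+l<e_j,\\0,&\text{otherwise.}\end{cases}\tag{5}$$
By Lemma 2, $\|U(x)\|_0\le s$.

**Remark 1.** The minimization in (4) reads the phase off the state. The controller therefore needs no clock, memory or acknowledgement in order to restart.

## 4. Stability Analysis of $s$-Sparse PPC

The function $V$ is Lipschitz with constant $\Gamma_0$. Lemma 2 and the choice $(\theta,\xi)=(0,x)$ give
$$H^{-J}\gamma^{-T}\|x\|_*\le V(x)\le2\|x\|_*.\tag{6}$$
If $U(x)$ is received and the next reception occurs $i$ steps later, the undisturbed state at that time is
$$f^i(x)=A^ix+\sum_{l<i}A^{i-1-l}Bu_l(x),$$
where $u_l(x)=0$ for $l\ge N$.

**Lemma 3 (Contraction between receptions).** *For all $x$,*
$$\mathbb E\,V(f^\tau(x))^2\le\Big(1-\frac1{4T}\Big)V(x)^2,\qquad V(f^i(x))\le2H^J\gamma^{T+i}\,V(x)\quad(i\ge1).$$

**Proof.** Let $(\theta,\xi)$ be the chosen minimizer, with $\theta$ in stage $j$. Put $v=x-\Phi_\theta\xi$ and $t=\theta+\tau$, and set $\Phi_t=0$ for $t>T$.

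Suppose first that $j=J$ or $t\le e_{j+1}-n$. Then no planned impulse is missed, and $f^\tau(x)=\Phi_t\xi+A^\tau v$. We use the pair $(t,\xi)$ in (4) if $t<T$, and we use (6) if $t\ge T$. In both cases
$$V(f^\tau(x))\le Y\|\xi\|_*+\Gamma_{\theta+1}\gamma^\tau\|v\|_*\tag{7}$$
with $Y=a_{\theta+1}$.

Otherwise $f^\tau(x)=A^{t-e_j}\Phi_{e_j}\xi+A^\tau v$. By (6) and Lemma 2, inequality (7) then holds with $Y=2H^j\gamma^t$. The second claim follows from (7).

For the first claim, note that
$$\mathbb EY^2\le a_{\theta+1}^2+4\varphi_\theta=a_\theta^2-\frac1T\le\Big(1-\frac1{4T}\Big)a_\theta^2,\qquad \Gamma_{\theta+1}\|\gamma^\tau\|_{L^2}=\frac{\Gamma_\theta}2.$$
Now apply Minkowski's inequality to (7). $\square$

**Theorem 1 (Stabilization by $s$-sparse packets).** *Let $\rho>1$, $p\rho^2<1$ and $q>q(\rho)$. There is $C=C(p,\rho,q)$ with the following property. For every plant with $n$ unstable eigenvalues and $\rho(A)\le\rho$, every $1\le s\le n$, and every*
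$$N\ge Cnq^{n/s},$$
*some static $(N,s)$-controller makes the loop mean-square stable, with*
$$\ln(1+G)\le Cnq^{n/s}.$$

**Proof.** Assume first that all eigenvalues are unstable, and use the packets (5). By (3) they fit in the horizon. Below, $c$ denotes constants that may depend on the plant and the design.

The two bounds of Lemma 3 show that, for $\sigma>1$ close enough to one, $p\sigma\gamma^2<1$ and
$$\mathbb E\big[\sigma^\tau V(f^\tau(x))^2\big]\le\Big(1-\frac1{8T}\Big)V(x)^2.$$
Over $\tau$ steps, the disturbance adds to the state a vector $\tilde w$ with $\|\tilde w\|_*\le c\gamma^\tau\bar w$. Since $V$ is Lipschitz, Young's inequality gives
$$\mathbb E\big[\sigma^\tau V(f^\tau(x)+\tilde w)^2\big]\le V(x)^2+c\bar w^2.\tag{8}$$

Let $k^+$ be the first reception at or after time $k$, and put
$$\Lambda_k=\mathbb E\big[\sigma^{k^+-k}V(x(k^+))^2\big].$$
If $d(k)=1$, then $(k+1)^+=k^+$. If $d(k)=0$, then $k^+=k$ and $(k+1)^+=k+\tau$, with $\tau$ independent of the past. Thus (8) gives
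$$\sigma\Lambda_{k+1}\le\Lambda_k+c\bar w^2.$$
The plant is uncontrolled until the first reception, so $\Lambda_0\le c(\|x(0)\|_2^2+\bar w^2)$. Since $d(k)$ is independent of $x(k)$, we also have $(1-p)\mathbb EV(x(k))^2\le\Lambda_k$. Together with (6), these inequalities prove (1).

For $x(0)=B$ and $w=0$, the same argument applies with $\sigma=1$ and gives $\mathbb EV(x(k))^2\le4/(1-p\gamma^2)$. Lemma 1 gives $|u(k)|\le K\|x(k+1)-Ax(k)\|_*$. Therefore, by (6) and $nJ\le T$,
$$G\le2(1+\gamma)(1-p\gamma^2)^{-1/2}KH^J\gamma^T\le e^{CT}.$$
The overshoot bound now follows from (3).

For a general plant, split $A$ into stable and unstable blocks and apply the design to the unstable block. The state equation of that block shows that $u$ satisfies a bound of the form (1). The stable block is driven by $u$ and $w$, so it satisfies (1) as well, possibly with a smaller $\sigma>1$. $\square$

Taking $s=1$ gives an exact threshold.

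**Corollary 1 (One entry suffices).** *A plant can be mean-square stabilized by an $(N,1)$-controller for some $N$ if and only if $p\rho(A)^2<1$.*

**Remark 2 (Bounded dropouts).** In the model of [1, 2], at most $N-1$ consecutive packets are lost. There, one nonzero entry suffices for every plant and every $N$. Take any $\gamma>\rho(A)$, and put $s=1$, $e_j=j(n+N)$, $\varphi_\theta=0$ and $\Gamma=\gamma^N$. Send $u_l=F_{\theta+l}\xi$ for $0\le l<N$, with $F_t=0$ for $t\ge T$. Successive impulses are more than $N$ steps apart, so each packet has at most one nonzero entry. No planned impulse is ever missed, so (7) gives
$$V(f^i(x))^2\le\Big(1-\frac1{4T}\Big)V(x)^2,\qquad 1\le i\le N.$$
The undisturbed loop is therefore exponentially stable for every admissible dropout sequence.

## 5. Limitations of $s$-Sparse PPC

We now show that long horizons and large overshoots cannot be avoided. The idea is to compare a trajectory with the one obtained by erasing a burst of packets. The two input sequences differ by a sequence whose generating function has $n$ prescribed zeros. When the zeros are real and positive, such a sequence must have many significant terms, and sparse packets can deliver these only slowly.

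Fix $1<\lambda\le\rho<p^{-1/2}$. In this section $q$ satisfies $1<q<q(\lambda)$, and $\kappa=1-1/q$. Then $p^{-\kappa/2}<\lambda$, so we can choose
$$\frac1\lambda<r_0<r<p^{\kappa/2},\qquad \rho<\rho_0<\rho_1<p^{-1/2},$$
and $\eta>0$ with $e^\eta\le\min\{r/r_0,\rho_1/\rho_0\}$. Constants may depend on these choices, but not on $n,N,s,J$, the plant or the controller. Here $J\ge0$ is a free integer parameter.

Put $m_i=\lceil sq^i\rceil$ for $i\ge0$ and $I_i=(m_{i-1},m_i]$ for $i\ge1$. Note that
$$|I_i|\le\kappa m_i+1.\tag{9}$$
We call a set $Z\subset[1,m_J]$ *thin* if it has at most $2s$ points in each $I_i$. A thin set has at most $(2J+1)s$ points. For a sequence $h$ we write $\hat h(z)=\sum_th(t)z^t$.

**Lemma 4 (Weighted null space property).** *For every integer $a\ge1$ and every $\epsilon>0$ there is $\beta=\beta(a,\epsilon)$ such that the following holds whenever $n\ge(2J+\beta)s$.*

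*Let $h:\mathbb Z\to\mathbb R$ vanish for all sufficiently negative $t$. Suppose that $\hat h$ converges for $0<|z|<1$ and has at least $n$ zeros in $[1/\rho,1/\lambda]$. Let $Z$ be thin, and let $W\subset(-\infty,0]$ have at most $as$ points. Then*
$$\sum_{t\in W}|h(t)|\lambda^{|t|}\le\epsilon\sum_{t\ge1,\,t\notin Z}|h(t)|r^t+e^{\beta s}\sum_{t\le0,\,t\notin W}|h(t)|\rho_1^{|t|}.$$

**Proof.** Denote the two sums on the right by $\Sigma_+$ and $\Sigma_-$. Fix $t_0=-m\in W$, and let
$$Q(t)=\prod_{y\in(Z\cup W)\setminus\{t_0\}}\frac{t-y}{t_0-y}.$$

*Step 1: growth of $Q$.* For integers $x\ge0$ write $\Pi_j(x)=\prod_{i=1}^j(1+x/i)$. The identity $\sum_x\Pi_j(x)z^x=(1-z)^{-j-1}$ gives
$$\Pi_j(x)\le e^{\eta x/3}(1-e^{-\eta/3})^{-j-1}.$$

The $i$-th nearest point of $W\setminus\{t_0\}$ to $t_0$ is at distance at least $i/2$. Its factor in $Q$ has modulus at most
$$1+\frac{2(|t|+m)}i\le2\Big(1+\frac{|t|}i\Big)\Big(1+\frac mi\Big).$$
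So $W$ contributes at most $2^{as}\Pi_{as}(|t|)\Pi_{as}(m)$.

A point $y\in Z$ contributes at most $1+|t|/y$. Choose $i_0$ with $2\sum_{i>i_0}q^{1-i}\le\eta/3$. The points of $Z$ in the blocks $I_i$ with $i>i_0$ satisfy $\sum1/y\le\eta/3$, so they contribute at most $e^{\eta|t|/3}$. The others are at most $(2i_0+1)s$ distinct positive integers, so they contribute at most $\Pi_{(2i_0+1)s}(|t|)$. Altogether, for some $c_1=c_1(a)$,
$$|Q(t)|\le e^{c_1s}\,\Pi_{as}(m)\,e^{\eta|t|},\qquad t\in\mathbb Z.\tag{10}$$

*Step 2: removing $Z$ and $W$.* Let $g(t)=Q(t)h(t)$. Then $g(t_0)=h(t_0)$, and $g$ vanishes on the rest of $Z\cup W$. We have $\hat g=Q(z\frac d{dz})\hat h$ and
$$z\frac d{dz}-y=z^{y+1}\frac d{dz}z^{-y}.$$
By Rolle's theorem, each such operator lowers the number of zeros in $[1/\rho,1/\lambda]$ by at most one. Thus $\hat g$ has at least $n-(2J+1+a)s$ zeros there.

Let $\nu\ge1$ be an integer, to be fixed below. If $\beta\ge2a+2+\nu$, we can select $k=as+1+\nu s$ of these zeros, say $\zeta_1,\dots,\zeta_k$.

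*Step 3: using the remaining zeros.* Consider the reciprocal Blaschke product
$$\Psi(z)=\prod_{i=1}^k\frac{r_0^2-\zeta_iz}{r_0(\zeta_i-z)},$$
which has modulus one on $|z|=r_0$. Let $\psi_j$ be its Taylor coefficients at zero. The $i$-th factor has constant term $r_0/\zeta_i\ge r_0\lambda$. For $j\ge1$, its $j$-th coefficient is $(r_0/\zeta_i-\zeta_i/r_0)\zeta_i^{-j}$. Hence each factor dominates $\delta/(1-\lambda z)$ coefficientwise, where $\delta=r_0\lambda-(r_0\lambda)^{-1}>0$.

Apply this to $as+1$ factors, and keep only the constant terms of the others. This gives
$$\psi_m\ge(r_0\lambda)^{\nu s}\,\delta^{as+1}\,\Pi_{as}(m)\,\lambda^m.\tag{11}$$
Positivity of the coefficients also gives
$$\psi_j\le\rho_0^j\,\Psi(1/\rho_0)\le c_2^k\rho_0^j,\qquad c_2=\frac{r_0}{1/\rho-1/\rho_0}>1.\tag{12}$$

The function $\hat g\Psi$ is holomorphic for $0<|z|\le r_0$. Its constant Laurent coefficient equals its mean over $|z|=r_0$, so
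$$\Big|\sum_{t\le0}g(t)\psi_{|t|}\Big|\le\sum_t|g(t)|r_0^t.$$
Isolate the terms with $t=t_0$, and use (10), (12) and $1/r_0<\lambda<\rho_0$. We obtain
$$|h(t_0)|\,(\psi_m-\lambda^m)\le e^{c_1s}\,\Pi_{as}(m)\,\big(\Sigma_++2c_2^k\Sigma_-\big).$$

Since $r_0\lambda>1$, we can choose $\nu=\nu(a,\epsilon)$ so that
$$(r_0\lambda)^{\nu s}\delta^{as+1}-1\ge as\,e^{c_1s}/\epsilon\qquad\text{for all }s\ge1.$$
Then (11) and $\Pi_{as}(m)\ge1$ give
$$|h(t_0)|\lambda^m\le\frac\epsilon{as}\big(\Sigma_++2c_2^k\Sigma_-\big).$$
Sum over $t_0\in W$. Since $k\le(a+1+\nu)s$, we have $2\epsilon c_2^k\le e^{\beta s}$ for all $s$ once $\beta$ is large enough. $\square$

**Assumption 1 (Real poles and bounded response).** The $n$ unstable eigenvalues of $A$ are real and lie in $[\lambda,\rho]$. An $(N,s)$-controller gives $\sup_k\mathbb E\|x(k)\|_2^2<\infty$ for $x(0)=B$ and $w=0$.

The second requirement is weaker than (1), and it implies $G<\infty$. We work with this trajectory from now on, and put $u(t)=0$ for $t<0$.

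For $k\in\mathbb Z$ and $\ell\ge1$, let $R_{k,\ell}$ be the map of the sample space that sets $d(t)=1$ for all $t\ge0$ in the window $(k-\ell,k]$. It leaves the other indicators and the controller's randomness unchanged. The image measure is the original one conditioned on an event of probability at least $p^\ell$. Hence, for any random variable $Y$,
$$\|Y\circ R_{k,\ell}\|_{L^2}\le p^{-\ell/2}\|Y\|_{L^2}.\tag{13}$$

**Lemma 5 (Zeros of the input).** *Under Assumption 1, each of the following sequences almost surely satisfies the hypotheses on $h$ in Lemma 4.*

1. *$h(t)=u(k+t)-u(k+t)\circ R_{k,\ell}$, for any $k\ge0$ and $\ell\ge1$. This sequence vanishes for $t\le-\ell$.*
2. *$h(0)=1$ and $h(t)=u(t-1)$ for $t\ne0$.*

**Proof.** The vanishing in the first case is causality. In both cases, consider $y(t+1)=Ay(t)+Bh(t)$ started from rest. The solution is, respectively, a shift of $x-x\circ R_{k,\ell}$ or of $x$. By (13) its second moments are bounded. So $\sum_{t\ge1}t^{-2}\|y(t)\|_2^2<\infty$ almost surely, and both $\hat y$ and $\hat h$ converge for $0<|z|<1$.

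The controllable canonical form provides a vector $v$ with $v^\top(I-zA)^{-1}B=1/\det(I-zA)$. From $(I-zA)\hat y=zB\hat h$ we get
$$z\hat h(z)=\det(I-zA)\,v^\top\hat y(z).$$
The determinant has $n$ zeros in $[1/\rho,1/\lambda]$. $\square$

We measure the effect of a burst on the input by
$$\Delta_{k,\ell}=\sum_{j=0}^{\ell-1}\lambda^j\,\big|u(k-j)-u(k-j)\circ R_{k,\ell}\big|,\qquad X=\sup_{k,\ell}\ p^{\ell/2}\|\Delta_{k,\ell}\|_{L^2}.$$
By causality, $u(k-j)\circ R_{k,\ell}=u(k-j)\circ R_{k-j,\ell-j}$. Thus (13) gives
$$X\le2G\sum_{j\ge0}(\lambda\sqrt p)^j<\infty.$$

The buffer enters the argument through two facts. First, $N$ consecutive dropouts empty it. Hence $|u(k)|\le\Delta_{k,N}$, and
$$G\le p^{-N/2}X.\tag{14}$$
Second, during a burst the input is read from at most one packet. So the support $\mathcal T_{k,\ell}$ of $u\circ R_{k,\ell}$ in $(k-\ell,k]$ has at most $s$ points. We call it the *exceptional set* of the window. For every outcome,
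$$\sum_{t\in(k-\ell,k]\setminus\mathcal T_{k,\ell}}\lambda^{k-t}|u(t)|\le\Delta_{k,\ell}.\tag{15}$$

**Lemma 6 (Self-improving bound).** *There is a constant $\beta$ such that Assumption 1 and $n\ge(2J+\beta)s$ imply*
$$X\le r^{m_J}G\qquad\text{and}\qquad 1\le r^{m_J}G.$$

**Proof.** *The future input.* For $k\ge-1$, let $Z_k$ consist of $[1,s]$ and the exceptional sets of the nonempty windows $k+I_i$, $1\le i\le J$, shifted back by $k$. Put
$$Y_k=\sum_{t\ge1,\,t\notin Z_k}|u(k+t)|\,r^t.$$
For $t\in I_i$ we have $r^t\le r^{m_i}\lambda^{m_i-t}$. Hence (15) and (9) give
$$\|Y_k\|_{L^2}\le\sum_{i:\,I_i\ne\emptyset}r^{m_i}p^{-(\kappa m_i+1)/2}X+\sum_{t>m_J}r^tG\le C_0\,(X+r^{m_J}G).\tag{16}$$
Here $C_0$ is a constant, because $rp^{-\kappa/2}<1$ and the nonempty blocks have distinct endpoints $m_i$. Put $\epsilon=1/(8C_0)$.

Fix $k\ge0$ and $\ell\ge1$, write $R=R_{k,\ell}$, and let $h$ be the first sequence of Lemma 5. Then $\Delta_{k,\ell}=\sum_{t\le0}|h(t)|\lambda^{|t|}$. The random set $Z=Z_k\cup(Z_k\circ R)$ is thin. In the notation of the proof of Lemma 4, $\Sigma_+\le Y_k+Y_k\circ R$. By (13) and (16),
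$$p^{\ell/2}\,\epsilon\,\|\Sigma_+\|_{L^2}\le\tfrac14\,(X+r^{m_J}G).\tag{17}$$

*Long bursts.* Choose an integer $a$ so large that $\mu=\rho_1p^{1/2-1/(2a)}<1$. Split $(k-\ell,k]$ into at most $a$ windows of length at most $\ell/a+1$. Let $W$ be the union of their exceptional sets and $\mathcal T_{k,\ell}$, shifted back by $k$. Then $|W|\le(a+1)s$, and $h(t)=u(k+t)$ for $t\in(-\ell,0]\setminus W$. Applying (15) to each of the smaller windows gives
$$p^{\ell/2}\|\Sigma_-\|_{L^2}\le p^{\ell/2}\rho_1^\ell\,a\,p^{-(\ell/a+1)/2}X=a\,p^{-1/2}\mu^\ell X.$$

Let $\beta_1=\beta(a+1,\epsilon)$. If $\beta\ge\beta_1$, Lemma 4 gives, almost surely,
$$\Delta_{k,\ell}\le\epsilon\Sigma_++(1+e^{\beta_1s})\Sigma_-.$$
Choose an integer $a'$ such that $(1+e^{\beta_1s})\,a\,p^{-1/2}\mu^{a's}\le1/4$ for all $s\ge1$. For $\ell\ge a's$, these estimates and (17) yield
$$p^{\ell/2}\|\Delta_{k,\ell}\|_{L^2}\le\tfrac12X+\tfrac14r^{m_J}G.\tag{18}$$

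*Short bursts.* For $\ell<a's$, take $W=(-\ell,0]$, so that $\Sigma_-=0$. If $\beta\ge\beta_2=\beta(a',\epsilon)$, Lemma 4 and (17) again give (18).

*Conclusion.* Let $\beta=\max\{\beta_1,\beta_2\}$ and take the supremum in (18), noting that $\Delta_{k,\ell}=0$ for $k<0$. Since $X$ is finite, $X\le r^{m_J}G/2$.

Finally, apply Lemma 4 to the second sequence of Lemma 5, with $W=\{0\}$ and $Z=Z_{-1}$. It gives $1\le\epsilon Y_{-1}$ almost surely. By (16),
$$1\le\tfrac18(X+r^{m_J}G)\le r^{m_J}G.\qquad\square$$

**Theorem 2 (The price of sparsity).** *Let $1<\lambda\le\rho<p^{-1/2}$ and $1<q<q(\lambda)$. There is $c=c(p,\lambda,\rho,q)>0$ such that, under Assumption 1 and for $1\le s\le n$,*
$$N\ge c\,s\,q^{n/(2s)}\qquad\text{and}\qquad\ln(1+G)\ge c\,s\,q^{n/(2s)}.$$

**Proof.** Suppose first that $n\ge\beta s$, and take $J=\lfloor(n/s-\beta)/2\rfloor$. Then $m_J\ge s\,q^{n/(2s)-\beta/2-1}$. Lemma 6 gives $\ln G\ge m_J\ln(1/r)$. Together with (14), it also gives
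$$0<G\le p^{-N/2}r^{m_J}G.$$
Since $r<p^{\kappa/2}$, this forces $N\ge\kappa m_J$. Both claims follow.

If $n<\beta s$, it suffices to bound $N$ and $\ln(1+G)$ below by constant multiples of $s$. We have $N\ge s$ by definition. Jensen's formula, applied on $|z|\le r$ to the second sequence of Lemma 5, gives $(r\lambda)^n\le\max_{|z|=r}|\hat h(z)|$. Taking expectations,
$$(r\lambda)^n\le1+\frac G{1-r}\le(1+G)^{1/(1-r)}.$$
Hence $\ln(1+G)\ge(1-r)\,s\ln(r\lambda)$. $\square$

Let $N^*(n,s)$ be the least $N\ge s$ such that every plant with $n$ unstable eigenvalues and $\rho(A)\le\rho$ has a mean-square stabilizing $(N,s)$-controller.

**Theorem 3 (The $s\log(N/s)$ law).** *Let $\rho>1$ and $p\rho^2<1$. There are $c,C>0$, depending only on $p$ and $\rho$, such that*
$$c\,n\le s\ln\frac{eN^*(n,s)}s\le C\,n\qquad\text{for all }1\le s\le n.$$
*Moreover,*
$$\frac12\ln q(\rho)\le\liminf_{n/s\to\infty}\frac sn\ln\frac{eN^*(n,s)}s\le\limsup_{n/s\to\infty}\frac sn\ln\frac{eN^*(n,s)}s\le\ln q(\rho).$$

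**Proof.** Take $1<q_-<q(\rho)<q_+$. Apply Theorem 1 with $q_+$. Apply Theorem 2 with $q_-$ and $\lambda=\rho$ to a plant with characteristic polynomial $(z-\rho)^n$. Since also $N^*\ge s$, there is a constant $C'$ such that
$$\max\Big\{1,\ \frac n{2s}\ln q_--C'\Big\}\le\ln\frac{eN^*}s\le\frac ns\ln q_++\ln\frac ns+C'.$$
This gives the first claim. For the second, let $n/s\to\infty$ and then $q_\pm\to q(\rho)$. $\square$

**Remark 3 (Bit-rates).** We have $s+\ln\binom Ns\ge s\ln(eN/s)$. Consider a fixed-length code that can represent every support of size $s$ and spends at least one bit per amplitude. By Theorem 3, it needs on the order of $n$ bits per packet or more in the worst case, whatever $s$ is. Sparsity reduces the number of amplitudes, but this lower bound persists through the cost of describing their positions.

## 6. Design Examples

Throughout this section $p=0.1$ and $w=0$. The two explicit controllers below use acknowledgements, which keeps their description short.

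**Two poles.** Let $A=\operatorname{diag}(3,2)$ and $B=[1,1]^\top$. By Proposition 1, a linear law with one nonzero entry requires $p<1/36$.

Consider instead the following scheme. At a reception, say at time $0$ with state $x$, apply the input $u(0)$ for which $A^N(Ax+Bu(0))=vB$. This determines
$$v=-\frac{3x_1-2x_2}{2^{-N}-3^{-N}}.$$
Announce $u(N)=-v$ in each of the next $N$ packets. The state reaches zero unless all of them are lost. In that case it reaches $vB$, and the scheme restarts at the next reception. From one cycle to the next, $\mathbb Ev^2$ is multiplied by
$$\frac{p^N\,\mathbb E(3^\tau-2^\tau)^2}{(2^{-N}-3^{-N})^2}=\frac{60\,(0.4)^N}{(1-(2/3)^N)^2}.$$
This is about $2.39$ for $N=4$ and $0.81$ for $N=5$. Since $9p<1$, the expected cost of a restart is at most a constant times the preceding $v^2$. Packets of length five with one nonzero entry thus give $\sum_k\mathbb E\|x(k)\|_2^2<\infty$.

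**A repeated pole.** Let the characteristic polynomial be $(z-2)^n$. Dense deadbeat packets need only $N=n$, and a linear law needs $s>0.6\,n$. Here $q(2)\approx2.513$. For $s=1$ and large $n$, Theorems 1 and 2 place both the shortest horizon and the logarithm of the smallest overshoot between $1.58^n$ and $2.52^n$.

**The same moduli with different phases.** Let the characteristic polynomial be $z^n-2^n$, so that $A^n=2^nI$. Write $x(0)=\sum_{i<n}\alpha_iA^{-1-i}B$. The impulse $u(t)=-2^{t-i}\alpha_i$ at any time $t\equiv i\pmod n$ removes the $i$-th term.

Treat the terms one at a time. Announce each impulse in $n$ successive packets, and try again $n$ steps later if all are lost. Since $p^n4^n<1$, the completion time $t_*$ satisfies $\mathbb E\,4^{t_*}<\infty$. The state is $O(2^k)$ before $t_*$ and zero afterwards, so $\sum_k\mathbb E\|x(k)\|_2^2<\infty$ with $N=n$ and $s=1$.

The required horizon therefore depends on the phases of the poles as well as their moduli. Some restriction such as the one in Assumption 1 is unavoidable.

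## 7. Conclusion

Sparsity does not reduce the range of dropout probabilities that PPC can tolerate: a single nonzero entry per packet attains the limit $p\rho(A)^2<1$. Its cost appears in the horizon and in the transient. In the worst case, stabilization requires $s\ln(eN/s)$ to be at least of order $n$, the overshoot is doubly exponential in $n/s$, and a static controller attains both orders.

Three questions remain open: the factor of two in the asymptotic constant, the horizon needed for typical complex poles, and the precision required of the nonzero amplitudes.
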